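# Mixed-Integer Cone Feasibility Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of integer cone problems whose generators are the points of a polytope with $d$ integer and $k$ continuous coordinates. For a single polytope, Jansen, Ohnesorge, and Schumacher solve these problems in time $2^{2^{O(d)}}\cdot|I|^{O(1)}$ for every $k$, where $|I|$ is the input length. For $k=0$, the decision problem lies in NP. We show that it is NEXP-complete when $d$ and $k$ are part of the input. Hardness holds for one polytope with coefficients in $\{0,\pm1\}$, no costs, a prescribed number of generators, and one linking equation.

We also show that nondeterministic time
$$\min\{2^d,m^k\}\cdot|I|^{O(1)}$$
suffices, where $m$ is the number of inequalities per polytope. Without any complexity assumption, the base $2$ cannot be lowered, and for fixed $k$ the exponent of $|I|$ must grow linearly with $k$. Moreover, there are instances of size polynomial in $d$ whose only solution uses $2^d$ distinct generators, which meets the known upper bound exactly. As an application, high-multiplicity vector bin packing is NEXP-complete if some item types are divisible and the numbers of types and resources are unrestricted.

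**Keywords.** Integer cones, mixed-integer programming, support bounds, nondeterministic time.

## 1 Introduction

A high-multiplicity problem may ask for exponentially many bins or machines to be filled. Its solutions can often be written down nevertheless, because few distinct configurations suffice. The basic model is the *Point-in-Cone* problem: given a polytope $P\subseteq\mathbb R^d$ and a vector $y$, decide whether $y$ is a sum of integer points of $P$, with repetitions allowed. These points are called *generators*, and the number of distinct generators in a solution is its *support*.

Eisenbrand and Shmonin [ES06] proved two bounds on the support that is needed. The first is $2^d$. The second is $2d\log_2(4dM)$, where $M$ bounds the coordinates. The second bound is polynomial in the input length, so it places the problem in NP even when $d$ is unbounded.

Goemans and Rothvoss [GR20] solved the problem in polynomial time for fixed $d$, and Koana and Kumabe [KK26] proved that the special case of bin packing is fixed-parameter tractable in $d$. Under the Exponential Time Hypothesis, a double-exponential dependence on $d$ is necessary for Point-in-Cone [KLM+24] and for bin packing [JOP26]. Bin packing can also require exponential support [JPT25]. All these lower bounds use inputs of length exponential in $d$. This is unavoidable, since the support is polynomial in $|I|$ and exhaustive search takes time $2^{|I|^{O(1)}}$.

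Recently, Jansen, Ohnesorge, and Schumacher [JOS26] added continuous coordinates, types, and costs to the model. For $t\in[\tau]$, let $P^{(t)}\subseteq\mathbb R^{d+k}$ be a rational polytope given by at most $m$ inequalities. A generator of type $t$ is a point
$$(x,u)\in P^{(t)}\cap(\mathbb Z^d\times\mathbb R^k).$$
Its cost is $f^{(t)}(x)$, where $f^{(t)}$ is a densely encoded rational polynomial that is convex on the projection of $P^{(t)}$ to the first $d$ coordinates. A *representation* is a finite multiset of generators. The *Mixed-Integer Cone* problem (MIC) asks whether some representation has cost at most a given budget and satisfies given rational linear inequalities on its typewise sums and typewise counts.

The algorithm of [JOS26] solves MIC and its optimization version in time $2^{\tau\log(\tau+1)2^{O(d)}}\cdot|I|^{O(1)}$, and it outputs at most $2^{2d+1}$ distinct generators per type. It rests on an extension of the first bound of Eisenbrand and Shmonin to arbitrary $k$. If the second bound extended as well, then on short inputs both the running time and the output size could be reduced by a full exponential.

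We show that the second bound does not extend, and that no other kind of certificate can replace it. The lower bounds concern two special cases of MIC with one type and no costs:

- *Mixed Point-in-Cone.* Given $P$ and an integer vector $y$, is $y$ a sum of generators?
- *Balanced Sum.* Given $P\subseteq[0,1]^{d+k}$ and an even integer $N$, are there $N$ generators, not necessarily distinct, whose last coordinates add up to $N/2$?

Both $y$ and $N$ are encoded in binary. We call $P=\{z\in[0,1]^{d+k}:Az\le b\}$ a *unit polytope* if all entries of $A$ and $b$ lie in $\{0,\pm1\}$.

**Theorem 1.** *MIC is NEXP-complete. Balanced Sum and Mixed Point-in-Cone are NEXP-hard already for unit polytopes.*

Hence MIC is not in NP, and it has no $2^{|I|^{O(1)}}$-time algorithm unless $\mathrm{EXP}=\mathrm{NEXP}$. The next theorem describes the effect of each dimension. Its lower bounds are unconditional.

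**Theorem 2.** *MIC can be decided in nondeterministic time $\min\{2^d,m^k\}\cdot|I|^{O(1)}$. Conversely:*

*(a) For no $\varepsilon>0$ can Mixed Point-in-Cone over unit polytopes be decided in nondeterministic time $2^{(1-\varepsilon)d}\cdot|I|^{O(1)}$.*

*(b) For every fixed $k\ge15$ and every $c<(k-2)/12$, Mixed Point-in-Cone with $k$ continuous coordinates, unrestricted $d$, and arbitrary integer coefficients cannot be decided in nondeterministic time $O(|I|^c)$.*

Thus the base $2$ is optimal. For fixed $k$, the problem is in NP and the optimal exponent of $|I|$ is $\Theta(k)$. We do not determine the constant, which lies between $1/12$ and $1$. For the support, the bound $2^d$ is attained exactly on short inputs.

**Theorem 3.** *For every $d\ge1$ there is an instance of Balanced Sum over a unit polytope, with $d$ integer coordinates and size polynomial in $d$, whose only solution uses $2^d$ distinct generators.*

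| Continuous coordinates | Nondeterministic time | Worst-case support per type on inputs of size $d^{O(1)}$ |
|---|---|---|
| $k=0$ | polynomial [ES06] | $d^{O(1)}$ [ES06] |
| fixed $k\ge1$ | polynomial of degree $\Theta(k)$ | $d^{O(k)}$ |
| unrestricted | $2^d\cdot\lvert I\rvert^{O(1)}$, with optimal base | exactly $2^d$ |

*Table 1. The effect of continuous coordinates on MIC. The upper bound $2^d$ on the support is from [JOS26].*

**Remark 4 (Deterministic time).** Let $0<\varepsilon<1$. The proof of Theorem 2(a) also shows that a deterministic algorithm with running time $2^{2^{(1-\varepsilon)d}}\cdot2^{|I|^{O(1)}}$ would imply
$$\mathrm{NTIME}(2^\nu)\subseteq\mathrm{DTIME}\bigl(2^{2^{(1-\varepsilon/2)\nu}}\bigr),$$
where $\nu$ denotes the input length. Unless this inclusion holds, the double-exponential factor in [JOS26] is needed even if the polynomial factor is relaxed to an exponential one. An unconditional statement of this kind would separate P from NP: if $\mathrm P=\mathrm{NP}$, then Theorem 2 gives deterministic time $2^{O(d)}\cdot|I|^{O(1)}$.

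Appendix A derives consequences for vector bin packing, for $n$-fold mixed-integer programs, and for the linear arithmetic with stars of Piskac and Kuncak [PK08b].

### 1.1 Proof Ideas

Our reduction packs exponentially many equations into one. The earlier constructions [KLM+24, JPT25, JOP26] give each equation its own digit of a long integer, so the input must be as long as the system it encodes. We give each equation its own prime denominator instead. If the $q_i$ are distinct primes and the integers $a_i$ are small, then $\sum_i a_i/q_i=0$ forces every $a_i$ to vanish. A generator that takes part in four equations needs only four short primes. The huge common denominator appears in partial sums, but never in the input.

This use of primes is due to Wojtczak [Woj18], who proved that Subset Sum with explicitly listed rational weights is strongly NP-complete. We also borrow his cyclic differences $1/q_{i+1}-1/q_i$, which force multiplicities to be equal. Our observation is that a small mixed-integer polytope can produce exponentially many such weights, because continuous coordinates can evaluate a circuit and then divide one output by another. This permits the passage from NP to NEXP that is familiar from succinct encodings [PY86].

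Each generator must also find its primes. As in Haase's work on Presburger arithmetic [Haa14], we obtain them from Ingham's theorem on primes in short intervals. For Theorem 1, the generator guesses them in additional integer coordinates. For the optimal base, we replace these guesses by one short list of offsets that serves all equations. The reduction remains sound for a bad list, so a nondeterministic algorithm can guess the list without checking it.

### 1.2 An Application: Packing Divisible Items

Consider vector bin packing with $r$ resources in which some item types are divisible: a bin may receive any nonnegative real amount of them. The total amount of each type and the number of bins are encoded in binary. If no type is divisible, the problem is in NP by [ES06]. If all types are divisible, it is trivial, since we can fill all bins equally. The combination is much harder than either extreme.

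**Corollary 5.** *High-multiplicity vector bin packing with divisible and indivisible items is NEXP-complete when the numbers of item types and resources are part of the input. This holds even for size vectors in $\{0,1\}^r$ and capacities in $\{1,\dots,8\}$.*

The proof is given in Appendix A.1.

## 2 Preliminaries

Time is measured on multitape Turing machines. By the nondeterministic time hierarchy theorem [SFM78],
$$\mathrm{NTIME}(2^\nu)\not\subseteq\mathrm{NTIME}(2^{\theta\nu})\qquad\text{for every }0<\theta<1.\tag{2.1}$$

A *succinct formula of order $\ell$* is a 3-CNF with $2^\ell$ variables and $2^\ell$ clauses, given by a circuit that maps the index of a clause to its three literals. Repeated literals, repeated clauses, and unused variables are allowed. We may therefore assume that $\ell$ exceeds any given constant.

**Lemma 6 ([BV14]).** *For every language $\mathcal L\in\mathrm{NTIME}(2^\nu)$, a polynomial-time algorithm maps each word of length $\nu$ to a succinct formula of order $\nu+O(\log\nu)$ that is satisfiable if and only if the word is in $\mathcal L$.*

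This form of the quasilinear Cook–Levin theorem follows from Theorem 1.1 of Ben-Sasson and Viola. Their PCP verifier uses $\nu+O(\log\nu)$ random bits and a proof of length $2^\nu\nu^{O(1)}$, and it evaluates a 3-CNF on the queried bits. Its query circuit and its 3-CNF are computable in polynomial time. Take the conjunction over all random strings.

We use two facts about primes. Ingham's theorem [Ing37] implies that the number of primes in $(X,X+X^{2/3}]$ is $(1+o(1))X^{2/3}/\ln X$. The second fact is elementary.

**Lemma 7 ([Woj18, Lemma 1]).** *Let $q_1,\dots,q_s$ be distinct primes and let $a_1,\dots,a_s$ be integers with $|a_j|<q_j$. If $\sum_j a_j/q_j=0$, then all $a_j$ are zero.*

Indeed, multiplying by $q_1\cdots q_s$ and reducing modulo $q_j$ shows that $q_j$ divides $a_j$.

The upper bound relies on four known results.

**Lemma 8.**

1. *(Shapley–Folkman; see [Sta69].) Let $F_1,\dots,F_s\subseteq\mathbb R^k$ be polytopes. Every point of $F_1+\dots+F_s$ can be written as $\sum_j u_j$ with $u_j\in F_j$, where $u_j$ is a vertex of $F_j$ for all but at most $k$ indices.*
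2. *([Pap81].) If a system of $r$ linear equations in $n$ variables, with integer data of absolute value at most $a$, has a nonnegative integer solution, then it has one with entries at most $n(ra)^{2r+1}$.*
3. *([ES06, Theorem 1].) Every nonnegative integer combination of a set $X\subseteq\mathbb Z^D\cap[-M,M]^D$ is a nonnegative integer combination of at most $2D\log_2(4DM)$ elements of $X$.*
4. *([JOS26, Lemma 7].) Every representation can be replaced by one with the same typewise sums and counts, no larger cost, and at most $2^d$ distinct generators per type.*

## 3 The Lower Bounds

We first show that polytopes can produce the fractions computed by a circuit. We then encode a formula as a sparse linear system and label its rows by primes. Section 3.4 combines these parts, and Section 3.5 derives the theorems.

### 3.1 Dividing Inside a Polytope

A *fraction circuit* $\Gamma$ is a Boolean circuit with $d\ge1$ inputs. On input $x$, it outputs an acceptance bit and two $L$-bit nonnegative integers $\alpha(x)$ and $\beta(x)$. If it accepts, then $\beta(x)\ge1$ and $\alpha(x)\le\beta(x)$, and we call $\alpha(x)/\beta(x)$ the *value* of $x$. The size $|\Gamma|$ counts inputs, gates, and outputs.

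**Lemma 9 (Division).** *Given $\Gamma$, one can compute in polynomial time a unit polytope with $d$ integer coordinates and $O(|\Gamma|)$ continuous coordinates and rows, with the following properties.*

1. *No generator has a rejected input as its integer part.*
2. *Every accepted input $x$ is the integer part of exactly one generator. The last coordinate of this generator is the value of $x$.*
3. *Every row $a^\top z\le b$ satisfies $a\ne0$ and $\|a\|_1+|b|\le4$.*

*Proof.* All variables range over $[0,1]$. We use the standard product inequalities [McC76]
$$z_3\le z_1,\qquad z_3\le z_2,\qquad z_1+z_2-z_3\le1.\tag{3.1}$$
If $z_1\in\{0,1\}$, they are equivalent to $z_3=z_1z_2$.

We may assume that $\Gamma$ consists of NOT gates and of AND gates with two distinct inputs. Give each gate a continuous variable. Impose (3.1) for an AND gate, and $z_1+z_2=1$ for a NOT gate. By induction, an input $x\in\{0,1\}^d$ forces each gate variable to its Boolean value. Require the acceptance bit to be one.

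Let $\alpha_j$ and $\beta_j$, for $0\le j<L$, be the variables of the output bits of weight $2^j$. Add the last coordinate $u$, and use (3.1) to define $w_j=\beta_ju$. Finally, add continuous variables $s_j,t_j$ with
$$s_0=t_0=0,\qquad 2s_{j+1}=s_j+w_j,\qquad 2t_{j+1}=t_j+\alpha_j,\qquad s_L=t_L.$$
For given $x$ and $u$, the recurrences determine all $s_j$ and $t_j$, and these lie in $[0,1]$. They give $s_L=2^{-L}\beta(x)u$ and $t_L=2^{-L}\alpha(x)$. Hence the last equation holds exactly when $u=\alpha(x)/\beta(x)$.

To remove the coefficient $2$, write each doubled variable as the sum of itself and an equal copy. Write each equation as two inequalities. Property 3 then holds by inspection. ∎

The next lemma trades continuous coordinates for inequalities.

**Lemma 10 (Division with Few Continuous Coordinates).** *Fix an integer $p\ge1$. Given $\Gamma$, one can compute in time $2^{L/p}|\Gamma|^{O(1)}$ a polytope in a unit cube, with integer data and $p+1$ continuous coordinates, such that the last coordinates of its generators are exactly the values of the accepted inputs.*

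*Proof.* Encode the circuit and its acceptance as in Lemma 9, but declare all gate variables integral. Let $R=2^{\lceil L/p\rceil}$. After padding with zero bits, write
$$\beta=\sum_{j=0}^{p-1}R^j\beta^{(j)},\qquad 0\le\beta^{(j)}<R.$$
For $0\le\rho<R$, let $H_{j,\rho}$ be the Hamming distance between the binary expansions of $\beta^{(j)}$ and $\rho$. It is an affine function of the gate variables.

The continuous coordinates are $w_0,\dots,w_{p-1},u\in[0,1]$. Impose
$$|Rw_j-\rho u|\le R\,H_{j,\rho}\quad\text{for all }j,\rho,\qquad\qquad\sum_{j=0}^{p-1}R^{j+1}w_j=\sum_{i=0}^{L-1}2^i\alpha_i.$$
An inequality with $H_{j,\rho}\ge1$ holds automatically. The one with $\rho=\beta^{(j)}$ says that $w_j=\beta^{(j)}u/R$, which lies in $[0,1]$. The equation therefore reads $\beta u=\alpha$. There are $2pR+O(|\Gamma|)$ rows, each computable in time $|\Gamma|^{O(1)}$. ∎

### 3.2 Encoding a Formula by Sparse Columns

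Let $\varphi$ be a succinct formula of order $\ell\ge1$, and set
$$n=2^\ell,\qquad N=n^2+2n.$$
We write a literal as a pair $(i,b)$, meaning that variable $i$ has value $b$. Let $\operatorname{lit}(i,j)$ be the $j$-th literal of clause $i$.

We define a matrix $E$ with $5n$ rows and $8n$ columns. For $0\le i<n$, it has rows $\mathsf T_i,\mathsf V_i,\mathsf C_i,\mathsf L_{i,0},\mathsf L_{i,1}$. We use the same symbols for the corresponding unit vectors and set $\mathsf T_n=\mathsf T_0$. The eight columns for index $i$ are
$$\begin{aligned}
\operatorname{clock}(i)&=\mathsf T_{i+1}-\mathsf T_i+\mathsf V_i+\mathsf C_i,\\
\operatorname{set}(i,b)&=n\,\mathsf L_{i,b}-\mathsf V_i&&(b\in\{0,1\}),\\
\operatorname{use}(i,j)&=-\mathsf C_i-\mathsf L_{\operatorname{lit}(i,j)}&&(j\in\{1,2,3\}),\\
\operatorname{drop}(i,b)&=-\mathsf L_{i,b}&&(b\in\{0,1\}).
\end{aligned}$$
Each column has at most four nonzero entries, of absolute value at most $n$. They can be computed in polynomial time from the circuit for $\varphi$ and the $(\ell+3)$-bit index of the column.

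**Lemma 11 (Sparse Encoding).** *The formula $\varphi$ is satisfiable if and only if some $\lambda\in\mathbb Z_{\ge0}^{8n}$ satisfies $E\lambda=0$ and $\|\lambda\|_1=N$.*

*Proof.* Suppose that such a $\lambda$ exists. The rows $\mathsf T_i$ force all clock columns to have the same multiplicity $\kappa$. Row $\mathsf V_i$ then says that the two set columns of variable $i$ have total multiplicity $\kappa$. Row $\mathsf C_i$ says the same for the three use columns of clause $i$. Adding all rows $\mathsf L_{i,b}$ shows that the use and drop columns have total multiplicity $n\cdot\kappa n$. Therefore
$$N=\|\lambda\|_1=\kappa n+\kappa n+\kappa n^2=\kappa N,$$
so $\kappa=1$.

The chosen set columns thus define an assignment, and each clause $i$ has one chosen column $\operatorname{use}(i,j)$. This column contributes $-1$ to row $\mathsf L_{\operatorname{lit}(i,j)}$. Only the set column of that literal has a positive entry there, so the literal is true.

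Conversely, fix a satisfying assignment. Take every clock column once, the set column of every true literal once, and for each clause the use column of one true literal. A true literal is used by at most $n$ clauses, so copies of its drop column bring its row to zero. Then $E\lambda=0$, and the count above gives $\|\lambda\|_1=N$. ∎

### 3.3 Labelling Rows by Primes

For an integer $h$, an index $0\le i<2^h$, and an *offset* $0\le y<2^{2h+2}$, define the *label*
$$q(i,y)=2^{2h+2}(2^h+i)+y.$$
It satisfies $2^{3h}<q(i,y)<2^{3h+3}$, and it determines $i$. Call a list $Y$ of offsets *good* if for every $i$ there is some $y\in Y$ such that $q(i,y)$ is prime.

**Lemma 12 (Short Offset Lists).** *There is a constant $h_0$ such that for every $h\ge h_0$ there is a good list of $4h^2$ offsets.*

*Proof.* Fix $i$ and let $X=q(i,0)$. Since $2^{3h+2}\le X<2^{3h+3}$, we have
$$2^{-2/3}\cdot2^{2h+2}\le X^{2/3}<2^{2h+2}.$$
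Hence every prime in $(X,X+X^{2/3}]$ is a label of $i$. By Ingham's theorem, the fraction of offsets that give a prime is at least
$$(1-o(1))\frac{2^{-2/3}}{(3h+3)\ln2}\ge\frac1{4h}$$
for large $h$. A list of $4h^2$ independent uniform offsets therefore fails for $i$ with probability at most $e^{-h}<2^{-h}$. A union bound over the $2^h$ indices completes the proof. ∎

A *selector* is a circuit that maps an index $i$ and a *hint* $\xi\in\{0,1\}^e$ to a label of $i$. It is *complete* if for every $i$ some hint produces a prime. We use two selectors.

- The *free selector* has $e=2h+2$ and outputs $q(i,\xi)$. It is complete for $h\ge h_0$.
- The *list selector* of $Y$ has $e=0$. It outputs the first prime $q(i,y)$ with $y\in Y$, or $q(i,0)$ if there is none. It is complete if $Y$ is good.

Since primality is decidable in polynomial time [AKS04], both circuits can be built in time polynomial in $h$ and $|Y|$.

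### 3.4 Combining All Rows into One Equation

**Proposition 13 (Soundness and Completeness).** *Let $\varphi$ be a succinct formula of order $\ell\ge1$, and let a selector for $h=\ell+3$ with hint length $e$ be given. In polynomial time, one can construct a fraction circuit with $\ell+3+4e$ inputs and output length $L=12h+13$ such that, for $N=4^\ell+2^{\ell+1}$:*

1. *If the values of some $N$ accepted inputs, with repetitions allowed, add up to $N/2$, then $\varphi$ is satisfiable.*
2. *If $\varphi$ is satisfiable and the selector is complete, then such inputs exist.*

*Proof.* Number the $5n\le2^h$ rows of $E$ by $h$-bit indices. An input $x$ consists of a column index $c$ and four hints $\xi_1,\dots,\xi_4$. Let $i_1,\dots,i_s$, with $s\le4$, be the rows in which column $c$ is nonzero. Let $q_j$ be the label that the selector produces for $(i_j,\xi_j)$. The circuit accepts if $q_1,\dots,q_s$ are all prime. Set
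$$v(x)=\sum_{j=1}^s\frac{E_{i_j,c}}{q_j},\qquad \beta(x)=2q_1\cdots q_s,\qquad\alpha(x)=\beta(x)\cdot\frac{1+v(x)}2.$$
We have $|v(x)|\le4n/2^{3h}<1$. Thus $\alpha(x)$ is an integer with $0\le\alpha(x)\le\beta(x)<2^{12h+13}$. The values of $N$ accepted inputs add up to $N/2$ exactly when their numbers $v(x)$ add up to zero.

For the first claim, take such inputs, and let $\lambda_c$ be the number of them with column index $c$. Collecting terms with equal denominators gives
$$\sum_q\frac{a_q}q=0,$$
where $q$ runs over the primes that occur and $a_q$ is the sum of all entries that received label $q$. Different rows have different labels, so each input contributes at most one entry to $a_q$. Hence
$$|a_q|\le nN\le2n^3<2^{3h}<q,$$
and Lemma 7 gives $a_q=0$ for all $q$.

Different inputs may have chosen different labels for the same row. This causes no harm, since $(E\lambda)_i$ is the sum of $a_q$ over all labels $q$ of row $i$. So $E\lambda=0$, and $\varphi$ is satisfiable by Lemma 11.

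For the second claim, take $\lambda$ from Lemma 11. For each row $i$, fix one hint that produces a prime $q^{(i)}$. Use each column $c$ exactly $\lambda_c$ times, with the fixed hints of its rows. These $N$ inputs are accepted, and their numbers $v(x)$ add up to $\sum_i(E\lambda)_i/q^{(i)}=0$. ∎

Together with Lemma 9 or Lemma 10, this produces an instance of Balanced Sum. To reach Mixed Point-in-Cone, we must also prescribe the sums of the auxiliary coordinates. These sums are unknown, so we complete them to a fixed value.

**Lemma 14 (Fixing the Target).** *An instance of Balanced Sum with $P=\{z\in[0,1]^{d+k}:Az\le b\}$ and integer data can be converted, row by row, into an equivalent instance of Mixed Point-in-Cone with $d+1$ integer and $k+1$ continuous coordinates. For the polytopes of Lemma 9, four further continuous coordinates make the new polytope a unit polytope.*

*Proof.* Let $D=d+k$. Add an integer coordinate $\sigma\in[0,1]$ and a continuous coordinate $\chi$ that is fixed to one. Keep the bounds $z\in[0,1]^D$, add the row $z_D+\sigma\le1$, and replace each row $a^\top z\le b$ by
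$$a^\top z\le b+(\|a\|_1+|b|)\,\sigma.\tag{3.2}$$
The generators with $\sigma=0$ are those of $P$. The generators with $\sigma=1$ are all mixed-integer points of the cube with $z_D=0$. The target is $2N$ for $\chi$, $N/2$ for $z_D$, and $N$ for every other coordinate.

A representation of this target has $2N$ generators, of which exactly $N$ have $\sigma=0$. The coordinates $z_D$ of these $N$ generators add up to $N/2$. Conversely, given a solution of Balanced Sum, use each of its generators $z$ with $\sigma=0$, together with the generator $(1-z_1,\dots,1-z_{D-1},0)$ with $\sigma=1$. The sum is the target.

For the polytopes of Lemma 9, the coefficient of $\sigma$ in (3.2) is at most four. Add four continuous coordinates equal to $\sigma$, each with target $N$, and replace the multiple of $\sigma$ by a sum of that many of them. ∎

### 3.5 Deriving the Theorems

*Proof of the hardness in Theorem 1.* By padding, every language in NEXP reduces in polynomial time to a language in $\mathrm{NTIME}(2^\nu)$. Apply Lemma 6, with $\ell\ge h_0$, and then Proposition 13 with the free selector. Lemma 9 gives an equivalent instance of Balanced Sum over a unit polytope. Lemma 14 gives one of Mixed Point-in-Cone. All steps take deterministic polynomial time. ∎

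*Proof of Theorem 2(a) and Remark 4.* Suppose that such a nondeterministic algorithm exists for some $\varepsilon\in(0,1)$, and let $\mathcal L\in\mathrm{NTIME}(2^\nu)$. Given a word of length $\nu$, compute the formula of Lemma 6, with $\ell\ge h_0$, and guess a list of $4h^2$ offsets. Apply Proposition 13 with its list selector, followed by Lemmas 9 and 14. The resulting instance has
$$d=\ell+4=\nu+O(\log\nu),\qquad |I|=\nu^{O(1)}.$$
If the word is not in $\mathcal L$, the instance is infeasible for every list. If the word is in $\mathcal L$, it is feasible for every good list, and such a list exists by Lemma 12. Running the assumed algorithm therefore decides $\mathcal L$ in nondeterministic time $2^{(1-\varepsilon)\nu}\nu^{O(1)}=O(2^{(1-\varepsilon/2)\nu})$. This contradicts (2.1).

For Remark 4, run the deterministic algorithm for each of the $2^{\nu^{O(1)}}$ lists. The logarithm of the total time is at most $2^{(1-\varepsilon)\nu}\nu^{O(1)}$, which is below $2^{(1-\varepsilon/2)\nu}$ for large $\nu$. ∎

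*Proof of Theorem 2(b).* Let $p=k-2\ge13$ and $\mathcal L\in\mathrm{NTIME}(2^\nu)$. Apply Lemma 6 and Proposition 13 with the free selector. The circuit has size $\nu^{O(1)}$ and output length $L=12\nu+O(\log\nu)$. Lemmas 10 and 14 turn it into an equivalent instance of Mixed Point-in-Cone with $p+2=k$ continuous coordinates. Its length and its construction time are at most $2^{12\nu/p}\nu^{O(1)}$.

A nondeterministic $O(|I|^c)$-time algorithm would thus decide $\mathcal L$ in time $2^{\theta\nu}\nu^{O(1)}$ with $\theta=12\max\{1,c\}/p<1$. As $\theta$ does not depend on $\mathcal L$, this contradicts (2.1). ∎

*Proof of Theorem 3.* Let $h=\max\{d,h_0\}$ and fix a good list of $4h^2$ offsets. For $0\le i<2^d$, let $q_i$ be the prime produced by its list selector, with indices read modulo $2^d$. There is a fraction circuit of size polynomial in $d$ that accepts every $d$-bit input $i$ and has value
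$$\frac12\Bigl(1+\frac1{q_{i+1}}-\frac1{q_i}\Bigr).$$
Apply Lemma 9 and set $N=2^d$. There is exactly one generator for each $i$. Multiplicities $\lambda_i$ with total $N$ form a solution if and only if
$$\sum_i\frac{\lambda_{i-1}-\lambda_i}{q_i}=0.$$
The primes are distinct and exceed $2^d$. By Lemma 7, this equation holds exactly when all $\lambda_i$ are equal, that is, when all of them are one. ∎

## 4 The Upper Bound

We now consider the full problem MIC. After scaling, all linear constraints and cost polynomials have integer coefficients. Write
$$P^{(t)}=\{(x,u):A^{(t)}x+B^{(t)}u\le b^{(t)}\}.$$
A generator $(x,u)$ of type $t$ is *basic* if $u$ is a vertex of its fiber $\{u':(x,u')\in P^{(t)}\}$. For $k=0$, all generators are basic.

Let $D=\tau(d+k+1)+1$. The *contribution* $c(g)\in\mathbb R^D$ of a generator $g=(x,u)$ of type $t$ has $(x,u,1)$ in block $t$, the cost $f^{(t)}(x)$ in its last entry, and zeros elsewhere. The linking constraints and the budget together take the form
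$$W\sum_g\lambda_g\,c(g)\le w,\tag{4.1}$$
where $W$ and $w$ are integral and of polynomial size.

For a basic generator $g$, Cramer's rule gives a positive integer $\delta_g$ such that $\delta_gc(g)$ is integral. It is the absolute value of a nonzero $k\times k$ minor of $B^{(t)}$, or $1$ if $k=0$. Since the polytopes are bounded and the costs are densely encoded, there is a number $M=2^{|I|^{O(1)}}$ that bounds the number of basic generators, every $\delta_g$, and $\|c(g)\|_\infty$ for every generator.

### 4.1 Bounding the Multiplicities

The multiplicity bound in [JOS26] has a number of bits exponential in $d$. To obtain the base $2$, we need a bound with polynomially many bits.

**Lemma 15 (Short Multiplicities).** *Every yes-instance of MIC has a solution of total multiplicity $2^{|I|^{O(1)}}$ in which, counted with multiplicity, at most $k$ generators of each type are not basic.*

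*Proof.* List the generators of a solution with repetitions. For each type, apply Lemma 8(1) to their fibers. This preserves the integer parts and the typewise sums, and it leaves at most $k$ nonbasic copies per type.

Write the multiplicity of each basic generator as $\lambda_g=\delta_g\mu_g+\rho_g$ with $0\le\rho_g<\delta_g$. Set aside the nonbasic copies and $\rho_g$ copies of each basic generator $g$. These are at most $\tau k+M^2$ copies, so their total contribution $c_0$ satisfies $\|c_0\|_\infty\le(\tau k+M^2)M$.

With these copies fixed, (4.1) is equivalent, for integral $\mu$, to
$$\sum_{g\text{ basic}}\mu_g\,W\bigl(\delta_gc(g)\bigr)\le\lfloor w-Wc_0\rfloor.$$
This system has polynomially many rows, at most $M$ columns, and integer data bounded by $2^{|I|^{O(1)}}$. After adding slack variables, Lemma 8(2) gives a nonnegative integer solution with entries at most $2^{|I|^{O(1)}}$. Substituting it for $\mu$ proves the lemma. ∎

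### 4.2 Bounding the Support

**Lemma 16 (Sparse Solutions).** *Every yes-instance of MIC has a solution of total multiplicity $2^{|I|^{O(1)}}$ and support at most $\min\{2^d,m^k\}\cdot|I|^{O(1)}$ in which at most $\tau k$ distinct generators are not basic.*

*Proof.* We start from the solution of Lemma 15 and prove the two support bounds separately.

For the first bound, apply Lemma 8(4). The counts do not change, and each type has at most $2^d$ generators. Let $\lambda_j$ be their multiplicities and $F_j$ their fibers. Applying Lemma 8(1) to the polytopes $\lambda_jF_j$ makes all but $k$ of them basic.

For the second bound, let $\Lambda$ be the product of the absolute values of all nonzero $k\times k$ minors of the matrices $B^{(t)}$. There are at most $\tau m^k$ such minors, so $\log\Lambda\le m^k|I|^{O(1)}$. For basic $g$, the vector $\Lambda c(g)$ is integral and has entries of absolute value at most $\Lambda M$. By Lemma 8(3), we can replace the basic part of the solution by one with the same total contribution and support at most
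$$2D\log_2(4D\Lambda M)\le m^k|I|^{O(1)}.$$
The counts are entries of the contribution, so they are preserved. ∎

### 4.3 Verifying a Solution

*Proof of the upper bounds in Theorems 1 and 2.* Let $S=\min\{2^d,m^k\}$. Guess the basic generators of a solution from Lemma 16 and their multiplicities. For the at most $\tau k$ other generators, guess only the types, integer parts, and multiplicities. Each guessed item has polynomial length. Check that each fully specified generator belongs to its polytope.

Add the contributions of the fully specified generators, weighted by their multiplicities, along a balanced binary tree and without reducing fractions. The numbers on each level have $S\cdot|I|^{O(1)}$ bits in total. With quasilinear integer multiplication, and since $\log S\le|I|^{O(1)}$, this takes time $S\cdot|I|^{O(1)}$.

The missing continuous parts must lie in their fibers and satisfy (4.1). These conditions define a polytope. Its constraint matrix has polynomial size, and its right-hand side has $S\cdot|I|^{O(1)}$ bits. If it is nonempty, Cramer's rule shows that it has a vertex with $S\cdot|I|^{O(1)}$ bits. Guess such a point and check it with polynomially many arithmetic operations.

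The total time is $S\cdot|I|^{O(1)}$. Since $d\le|I|$, MIC belongs to NEXP. ∎

**Remark 17 (Exactness is needed).** Large support is forced only by exact constraints. Take a solution with total multiplicity $1\le N\le2^{|I|^{O(1)}}$ and an integer $b\ge1$. Round the continuous coordinates of its generators down to multiples of $2^{-b}/N$. Apply Lemma 8(3) to the rounded contributions, scaled by $2^bN$, and then undo the rounding. The resulting representation has support $b\cdot|I|^{O(1)}$. Its counts, cost, and integer sums are unchanged, and each continuous sum changes by at most $2^{-b}$.

## A Applications

### A.1 Vector Bin Packing with Divisible Items

An instance consists of size vectors $s_j\in\mathbb Q_{\ge0}^r$, amounts $a_j$, a capacity vector $B$, and a number of bins. A packing assigns to each bin a vector $z\ge0$ with $\sum_jz_js_j\le B$, where $z_j$ is integral for every indivisible type $j$. These vectors must add up to $a$.

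*Proof of Corollary 5.* The problem is a special case of MIC with the polytope $\{z:0\le z\le a,\ \sum_jz_js_j\le B\}$, so it belongs to NEXP.

For hardness, take an instance of Mixed Point-in-Cone from the proof of Theorem 1, with target $y$. Delete the coordinate $\chi$ and provide $2N$ bins. For every remaining coordinate $j$, create item types $j$ and $\bar j$ with amounts $y_j$ and $2N-y_j$. Both are indivisible if the coordinate is integral, and both are divisible otherwise.

Give this pair a resource of capacity one, in which its two types have size one and all other types have size zero. The total demand for this resource is $2N$. Hence every bin of a packing satisfies $z_j+z_{\bar j}=1$.

Under these equations, a row $c^\top z\le b$ of the unit polytope is equivalent to
$$\sum_{j:\,c_j=1}z_j+\sum_{j:\,c_j=-1}z_{\bar j}\le b+|\{j:c_j=-1\}|.$$
Add one resource for each such row. Packings now correspond exactly to ways of writing $y$ as a sum of $2N$ generators.

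It remains to check the capacities. Consider a row (3.2) that comes from a row $a^\top z\le b$ of Lemma 9. Its capacity is
$$b+|\{j:a_j=-1\}|+\|a\|_1+|b|,$$
which lies between $\|a\|_1\ge1$ and $2(\|a\|_1+|b|)\le8$. The row $z_D+\sigma\le1$ and the rows defining the copies of $\sigma$ give capacity one. ∎

### A.2 Mixed-Integer $n$-Fold Programs

Consider feasibility of
$$\sum_{i=1}^nc^\top z^{(i)}=b_0,\qquad Az^{(i)}\le b^{(i)},\qquad 0\le z^{(i)}\le1\qquad(i\in[n]).\tag{A.1}$$
Here $A$, $c$, and all $b^{(i)}$ have entries in $\{0,\pm1\}$, the number $b_0$ is an integer, and prescribed coordinates of each *brick* $z^{(i)}$ must be integral. The *block size* $s$ is the larger dimension of $A$.

Balanced Sum over unit polytopes is a special case of the *huge* variant, in which all $b^{(i)}$ are equal and $n$ is encoded in binary. By Theorem 1, feasibility for the huge mixed-integer $n$-fold programs of [JOS26] is therefore NEXP-complete, even with one brick type and one linking equation.

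Continuous coordinates also matter when the bricks are listed explicitly. With integer bricks, (A.1) can be solved in time $2^{s^{O(1)}}|I|^{O(1)}$ [EHK18]. With mixed-integer bricks and integral data, it remains fixed-parameter tractable [BKO21]. Fractional bounds and right-hand sides make mixed-integer $n$-fold programs NP-hard for constant block size [BKLO24]. We show that the tractable case needs a double-exponential dependence on $s$, under the assumption used in [JOS26]. Here $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{\nu^\varepsilon})$.

**Corollary 18.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, feasibility of (A.1) with explicitly listed bricks cannot be decided deterministically in time $2^{2^{o(s)}}\cdot|I|^{O(1)}$, even with one integer variable per brick.*

*Proof.* Partition with nonnegative rational weights $a_i/b_i$ is NP-complete when numerators and denominators are encoded in unary [Woj18, Theorem 5]. Let $\nu$ be the length of such an instance. After dividing all weights by a common integer and possibly adding a weight zero, we may assume that $a_i\le b_i\le\nu^2$ and that the number $n$ of weights is even.

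Consider the fraction circuit that reads a sign bit and two numbers $a,b$ with $O(\log\nu)$ bits. It accepts if $b\ge1$ and $a\le b$, and it outputs $\alpha=b\pm a$ and $\beta=2b$. With ripple-carry arithmetic, it has size $O(\log\nu)$.

Apply Lemma 9 to this circuit. In brick $i$, fix the input bits for $a$ and $b$ to those of $a_i$ and $b_i$, using two further rows per bit. Only the right-hand sides depend on $i$, and only the sign bit needs to be declared integral.

The last coordinate of brick $i$ is $(1\pm a_i/b_i)/2$, with a free choice of sign. These coordinates can add up to $n/2$ if and only if the weights can be split into two parts of equal sum. Since $s=O(\log\nu)$, the assumed algorithm would solve an NP-complete problem in time $2^{\nu^{o(1)}}$. ∎

### A.3 Linear Arithmetic with Stars

For a quantifier-free formula $\psi$ of linear arithmetic, let $\{z:\psi(z)\}^*$ be the set of finite sums of its solutions. Piskac and Kuncak showed that satisfiability with this operator is NP-complete over the integers [PK08a], and that it is decidable for mixed integer and rational variables [PK08b]. The NP bound does not extend to the latter logic, even if no variable is declared integral.

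**Corollary 19.** *Given an integer vector $y$ in binary and a quantifier-free formula $\psi$ of linear arithmetic over $\mathbb Q$, it is NEXP-hard to decide whether $y\in\{z:\psi(z)\}^*$.*

*Proof.* Take an instance of Mixed Point-in-Cone from the proof of Theorem 1. Let $\psi$ be the conjunction of its inequalities and of the formulas $x_j=0\lor x_j=1$ for its integer coordinates. The solutions of $\psi$ are exactly the rational generators. For yes-instances, the representations constructed in Proposition 13 and Lemmas 9 and 14 are rational, so the two problems have the same answer. ∎
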